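# Solving nondifferentiable systems whose componentwise divided differences are bounded and uniformly invertible

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semilocal results for Steffensen's method on nondifferentiable systems require the divided differences to vary little. We show that a different method needs no such restriction. Suppose that all componentwise divided differences of $F:\mathbb R^m\to\mathbb R^m$ have norm at most $M$ and inverses of norm at most $\beta$, and put $\kappa=\beta M$. Then a deterministic derivative-free iteration solves $F(x)=0$ from every starting point. In the Euclidean norm it halves the residual every $O(\kappa^2)$ steps, and a step costs $O(m\log(2m\kappa))$ evaluations of $F$. There is also a version for the max-norm. If the two bounds hold only in a ball around the starting point, it is enough that the radius exceed $\beta$ times the initial residual, and this threshold is exact. We assume neither differentiability, nor monotonicity, nor nonsingularity of Clarke's generalized Jacobian. Our worst-case bound on the precision needed is $O(m\log(2m\kappa))$ digits relative to the current residual.

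*Keywords:* Nonlinear system of equations; Divided difference; Nondifferentiable operator; Semilocal convergence; Domain of parameters

## 1. Introduction

Let $F:D\subseteq\mathbb R^m\to\mathbb R^m$, with $D$ open. When $F'$ is unavailable or does not exist, Newton's method for $F(x)=0$ is commonly replaced by an iteration based on divided differences, such as Steffensen's method
$$x\longmapsto x-[x,x+F(x);F]^{-1}F(x).$$
The divided difference normally used in computations is the componentwise one, whose columns are
$$[y,x;F]\,e_j=\frac{F(y_1,\dots,y_j,x_{j+1},\dots,x_m)-F(y_1,\dots,y_{j-1},x_j,\dots,x_m)}{y_j-x_j}.\tag{1}$$
It requires only values of $F$ and satisfies $[y,x;F](y-x)=F(y)-F(x)$.

Ezquerro and Hernández-Verón [4] pursued two aims for Steffensen's method: to enlarge its domain of starting points and to cover nondifferentiable systems. They assume that
$$\|[x,y;F]-[u,v;F]\|\le L+K(\|x-u\|+\|y-v\|),\tag{2}$$
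where $L$ measures the lack of differentiability. If $\beta$ bounds the inverse of the first divided difference, their theorem requires $\beta L<1/2$ and, when $K>0$, a small initial residual. Related results are given in [1,7,8]. The restrictions arise because the step is computed with one divided difference while the change in $F$ is governed by another, so the two must be close.

We ask whether any smallness is needed. Can the system be solved efficiently as soon as its divided differences are bounded and uniformly invertible?

Other approaches do not settle this. The global complexity bounds in [5,15] assume a Lipschitz continuous Jacobian. The secant methods for semismooth systems in [12] are local. Randomized methods for Lipschitz minimization [16], applied to $\|F\|$, find a point near which some convex combination of gradients is small. Deterministic methods need exponentially many evaluations in the dimension to guarantee this for a general Lipschitz function [10]. Moreover, the usual passage from such a point to a solution requires convex combinations of Jacobians to be nonsingular, as in Clarke's inverse function theorem [2]. Section 6 shows that this can fail even when all the matrices (1) are uniformly invertible.

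Our main result, Theorem 5, answers the question affirmatively. Its starting point is the implicit step
$$y=x-\lambda\,[y,x;F]^TF(x).\tag{3}$$
By (1), the $j$-th equation of (3) involves only the unknowns $y_1,\dots,y_j$. Thus (3) is a succession of $m$ scalar equations. The step is computed with the same matrix $A=[y,x;F]$ that governs the change in $F$, so
$$F(y)=(I-\lambda AA^T)F(x).$$
There is no remainder, however irregular $F$ is. The obstacle is that a scalar equation may have no solution $y_j\ne x_j$ at a corner of $F$. We overcome it by moving the node $x$ slightly while the equations are being solved, in a way that preserves those already solved up to a small error.

For affine $F$, (3) is Landweber's iteration [11]. For a scalar function, (1) is the discrete gradient of Itoh and Abe [9], whose triangular structure was used for minimization in [6]. Linear rates for that minimization method are proved for smooth objectives in [3]. For nonsmooth objectives, [13] obtains asymptotic stationarity by using random or dense sets of directions. Step (3) is an Itoh–Abe step for $\langle F(x),F(\cdot)\rangle$. To our knowledge, the treatment of corners and the resulting convergence and cost bounds for nondifferentiable systems are new.

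Section 2 states the hypotheses, and Section 3 presents the method and proves its convergence. Section 4 determines the domain of parameters. Sections 5 and 6 discuss differentiable and nondifferentiable systems.

Unless otherwise stated, $\|\cdot\|$ is the $\ell_p$ norm for a fixed $2\le p<\infty$, or the induced matrix norm, and $\|\cdot\|_*$ is the dual norm. The open ball with centre $x$ and radius $R$ is $B(x,R)$. Subscripts on points denote components.

## 2. Starting conditions for the divided differences

The *vertices* of a pair $(x,y)$ are the points $(y_1,\dots,y_j,x_{j+1},\dots,x_m)$, $0\le j\le m$. The pair is *admissible in $D$* if its vertices lie in $D$ and $x_j\ne y_j$ for every $j$. These are exactly the pairs for which (1) is defined. From now on, divided differences always mean (1).

Given a starting point $x^{(0)}\in D$, we consider the following conditions:

- **(H1)** $\|F(x^{(0)})\|\le\delta$.
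- **(H2)** $[y,x;F]$ is invertible and $\|[y,x;F]^{-1}\|\le\beta$ for every pair admissible in $D$.
- **(H3)** $\|[y,x;F]\|\le M$ for every pair admissible in $D$.

We put $\kappa=\beta M\ge1$.

On a bounded domain, (H3) follows from (2) for any values of $L$ and $K$. Condition (H2) has a direct meaning for Steffensen's method. For the system $F(x)=g$, the second node is $x+F(x)-g$, which is an arbitrary point when $g$ varies. So (H2) says that the matrices of the method are uniformly invertible for all starting points and right-hand sides. In [4], such a bound is derived inside the ball of convergence from the smallness assumptions and Banach's lemma. We assume the bound and drop the smallness.

These conditions do not make Steffensen's method itself converge. The scalar function $F(x)=x+|x+1|-|x-1|$ has all its divided differences in $[1,3]$, but the iterates starting at $2$ alternate between $2$ and $-2$.

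**Lemma 1.** *Suppose that (H3) holds. If $z,z'\in D$ differ in only one component, then $\|F(z')-F(z)\|\le M\|z'-z\|$. In particular, $F$ is continuous.*

**Proof.** Let $j$ be that component. For small $\tau>0$, the points $x=z-\tau\sum_{i<j}e_i$ and $y=z'+\tau\sum_{i>j}e_i$ form an admissible pair. The $j$-th column of $[y,x;F]$ is $(F(z')-F(z))/(z'_j-z_j)$, and its norm is at most $M$. □

We also need the standard smoothness inequality for $\ell_p$. For $r\ne0$, define $w(r)$ by
$$w(r)_i=\operatorname{sign}(r_i)\,(|r_i|/\|r\|)^{p-1}.$$
Then $\|w(r)\|_*=1$, and for every $k\in\mathbb R^m$,
$$\|r+k\|\le\|r\|+\langle w(r),k\rangle+\frac{(p-1)\|k\|^2}{2\|r\|}.\tag{4}$$
Indeed, the second derivative of $\frac12\|\cdot\|^2$ at $z\ne0$ in the direction $k$ is at most
$$(p-1)\|z\|^{2-p}\sum_i|z_i|^{p-2}k_i^2\le(p-1)\|k\|^2,$$
by Hölder's inequality. Hence
$$\|r+k\|^2\le\|r\|^2+2\|r\|\langle w(r),k\rangle+(p-1)\|k\|^2.$$
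Now (4) follows from $2\|r\|\|r+k\|\le\|r\|^2+\|r+k\|^2$.

## 3. The method and its semilocal convergence

Fix $0<\theta\le1/2$ and set
$$\zeta=\frac{\theta}{100m^2\kappa},\qquad \varepsilon=mM\zeta=\frac{\theta}{100m\beta},\qquad N=4+\log_2\frac{p+1}{\zeta^3}.$$

We call one step of the method a *sweep*. It starts from a point $x$ with $F(x)\ne0$ and depends on a length $h>0$. Put
$$w=w(F(x)),\qquad \omega(t)=\frac{\operatorname{sign}t}{\beta}\left|\frac th\right|^{p-1},\qquad T=\kappa^{1/(p-1)}h.$$
Then $\omega(T)=M$ and $h\le T\le\kappa h$. When $\omega$ is applied to a vector $d$ component by component, we have
$$\|\omega(d)\|_*=\omega(\|d\|),\qquad\langle\omega(d),d\rangle=\omega(\|d\|)\,\|d\|.\tag{5}$$

Starting from $z^0=x$, perform the following operations for $j=1,\dots,m$.

**(S1)** Put $\eta_j=\zeta\min\{h,t_1,\dots,t_{j-1}\}$ and $g_j(t)=\langle w,F(z^{j-1}+te_j)\rangle$.

**(S2)** If $g_j(\eta_j)\le g_j(0)$, put $a_j=0$ and $\sigma_j=1$. Otherwise put $a_j=\eta_j$ and $\sigma_j=-1$.

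**(S3)** On $[\eta_j,T]$ consider
$$\Phi_j(t)=\frac{g_j(a_j+\sigma_jt)-g_j(a_j)}{t}+\omega(t).$$
Let $t_j$ be the first trial point at which $|\Phi_j|\le\varepsilon$. The first trial is $\eta_j$. Each later trial is the geometric mean of the endpoints of a bracket, initially $[\eta_j,T]$. A rejected trial replaces the left endpoint if $\Phi_j$ is negative there, and the right endpoint otherwise.

**(S4)** Put $d_j=\sigma_jt_j$ and $z^j=z^{j-1}+(a_j+d_j)e_j$.

The result of the sweep is $y=z^m$. We write $u=x+a$ for the displaced node, so that $y=u+d$. By (S1) and induction,
$$h\zeta^j\le\eta_j\le h\zeta,\qquad \sum_j a_j\le mh\zeta\le\frac{\theta h}{100\kappa},\qquad\sum_{k>j}a_k\le m\zeta t_j.\tag{6}$$

Operation (S2) starts at the higher of two nearby points and moves towards the lower one. The next lemma shows that this is enough to deal with a corner.

**Lemma 2.** *If $g_j$ is $M$-Lipschitz on $[-T,T]$, then stage $j$ ends after at most $N$ evaluations, and $|\Phi_j(t_j)|\le2\varepsilon$. This remains true if each value of $g_j$ is computed with an error of at most $\varepsilon\eta_j/4$.*

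**Proof.** The computed values of $\Phi_j$ have errors of at most $\varepsilon/2$. Thus an accepted trial satisfies $|\Phi_j|\le2\varepsilon$, and the computed sign at a rejected trial is correct.

By (S2), the computed value at $\eta_j$ is at most $\omega(\eta_j)\le\zeta/\beta\le\varepsilon$. If this trial is rejected, it follows that $\Phi_j(\eta_j)<0$. On the other hand,
$$\Phi_j(T)\ge-M+\omega(T)=0.$$
Therefore every bracket contains a zero of $\Phi_j$.

Almost everywhere on $[\eta_j,T]$,
$$|t\Phi_j'(t)|\le2M+(p-1)\omega(t)\le(p+1)M.$$
So $\Phi_j$ is $(p+1)M$-Lipschitz as a function of $\ln t$. Once the bracket has length at most $\zeta/(2(p+1))$ in this variable, we have $|\Phi_j|\le\varepsilon/2$ throughout it, and the next trial is accepted. Its initial length is
$$\ln(T/\eta_j)\le\ln\kappa+m\ln(1/\zeta)\le(m+1)\ln(1/\zeta)\le\frac1{2\zeta^2}.$$
Hence at most $\lceil\log_2((p+1)/\zeta^3)\rceil$ halvings occur. Adding the two evaluations in (S2) and the final trial gives the bound. □

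We next prove that the sweep approximately solves the analogue of (3) with base node $u$. Invertibility is not used yet.

**Lemma 3.** *Suppose that $F$ is defined and satisfies (H3) in $B=B(x,3T)$. Then the sweep is well defined and uses at most $mN$ evaluations, all in $B$. The pair $(u,y)$ is admissible in $B$, and $A=[y,u;F]$ satisfies*
$$A^Tw=-\omega(d)+\xi,\qquad\|\xi\|_*\le\frac{\theta}{20\beta}.\tag{7}$$

**Proof.** Write $a^j=\sum_{i\le j}a_ie_i$ and $d^j=\sum_{i\le j}d_ie_i$. We prove by induction that the first $j$ stages are well defined and $\|d^j\|\le5T/4$. The case $j=0$ is trivial.

Assume the claim for $j-1$. By (6), the points $z^{j-1}+te_j$ with $|t|\le T$ are within distance
$$T/200+5T/4+T<3T$$
of $x$. By Lemma 1, $g_j$ is $M$-Lipschitz on $[-T,T]$, so Lemma 2 applies to stage $j$.

Consider
$$u'=x+a^j,\qquad y'=u'+d^j+\tau\sum_{k>j}e_k.$$
The same distance estimate shows that this pair is admissible in $B$ for small $\tau>0$. For $i\le j$, its vertices of indices $i-1$ and $i$ are
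$$z^{i-1}+a_ie_i+b\quad\text{and}\quad z^{i-1}+(a_i+d_i)e_i+b,\qquad b=\sum_{i<k\le j}a_ke_k.$$
We may remove $b$ one component at a time without leaving $B$. By Lemma 1 and (6), this changes each of the two values of $F$ by at most $Mm\zeta t_i=\varepsilon|d_i|$ in norm. Therefore the $i$-th component of $s=[y',u';F]^Tw$ differs by at most $2\varepsilon$ from
$$\frac{g_i(a_i+d_i)-g_i(a_i)}{d_i}=\sigma_i\Phi_i(t_i)-\omega(d_i).$$
Consequently,
$$|s_i+\omega(d_i)|\le4\varepsilon\qquad(i\le j).\tag{8}$$

Since $\|s\|_*\le M$, (5) and (8) give
$$\omega(\|d^j\|)\le M+4m\varepsilon\le\tfrac54M\le\omega(5T/4).$$
This completes the induction. For $j=m$ we have $(u',y')=(u,y)$, and (8) implies (7) because $4m\varepsilon\le\theta/(20\beta)$. □

**Lemma 4.** *In the situation of Lemma 3, suppose that $\|A^{-1}\|\le\beta$ and*
$$h\le\frac{\theta\|F(x)\|}{(p-1)\beta M^2}.\tag{9}$$
*Then*
$$\|F(x)\|-\|F(y)\|\ge\frac{1-\theta}{\beta}\max\{h,\|y-x\|\}.\tag{10}$$

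**Proof.** Put $r=F(x)$ and $\mu=\beta\,\omega(\|d\|)=(\|d\|/h)^{p-1}$. The bound on $A^{-1}$ gives $\|A^Tw\|_*\ge1/\beta$. By (5) and (7), $\mu\ge1-\theta/20$. Since $p\ge2$, it follows that
$$1-\frac\theta{20}\le\frac{\|d\|}{h}\le\max\{1,\mu\}.\tag{11}$$

Again by (5) and (7),
$$\langle w,Ad\rangle\le-\left(\mu-\frac\theta{20}\right)\frac{\|d\|}\beta.$$
By (9) and (11),
$$\frac{(p-1)\|Ad\|^2}{2\|r\|}\le\frac{\theta\|d\|^2}{2\beta h}\le\frac\theta2\max\{1,\mu\}\frac{\|d\|}\beta.$$
Inserting these estimates in (4), we obtain
$$\|r+Ad\|\le\|r\|-\left(\mu-\frac\theta{20}-\frac\theta2\max\{1,\mu\}\right)\frac{\|d\|}\beta\le\|r\|-\left(1-\frac{3\theta}5\right)\frac{\|d\|}\beta.$$

It remains to account for the displacement of the node. By (11), $h\le2\|d\|$. Hence Lemma 1 and (6) give
$$\|u-x\|\le\frac{\theta\|d\|}{50},\qquad\|F(u)-r\|\le\frac{\theta\|d\|}{50\beta}.$$
As $F(y)=F(u)+Ad$, we conclude that
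$$\|F(x)\|-\|F(y)\|\ge\left(1-\frac{31\theta}{50}\right)\frac{\|d\|}\beta.$$
Finally, both $h$ and $\|y-x\|$ are at most $\|d\|/(1-\theta/20)$, and
$$(1-31\theta/50)(1-\theta/20)\ge1-\theta.$$
This proves (10). □

We can now state the main result.

**Theorem 5.** *Let $F:D\subseteq\mathbb R^m\to\mathbb R^m$ satisfy (H1)–(H3) in the $\ell_p$ norm, $2\le p<\infty$. Let $0<\theta\le1/2$, and suppose that*
$$\overline{B(x^{(0)},R)}\subset D,\qquad R=\frac{\beta\delta}{1-\theta}.$$
*Let $x^{(n+1)}$ be the result of the sweep from $x^{(n)}$ with length*
$$h_n=\frac{\theta\|F(x^{(n)})\|}{(p-1)\beta M^2},$$
*and keep the sequence constant if a zero is reached. Then the sequence is well defined and converges to a solution $x^*\in\overline{B(x^{(0)},R)}$ of $F(x)=0$. Moreover,*
$$\|F(x^{(n)})\|\le\gamma^n\delta,\qquad\|x^{(n)}-x^*\|\le\gamma^nR,\qquad\gamma=1-\frac{\theta(1-\theta)}{(p-1)\kappa^2}.$$
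*Each step uses at most $mN=O(m\log(pm\kappa/\theta))$ evaluations of $F$, all in that ball. If $D$ is a product of intervals, $x^*$ is the only solution in $D$. If $D=\mathbb R^m$, the method converges from every starting point.*

**Proof.** Write $\rho_n=\|F(x^{(n)})\|$. We show by induction that
$$\|x^{(n)}-x^{(0)}\|\le\frac{\beta(\delta-\rho_n)}{1-\theta}.\tag{12}$$
This holds for $n=0$. Assume it for $n$, with $\rho_n>0$. The ball needed in Lemma 3 has radius
$$3T\le3\kappa h_n\le\frac{3\theta\rho_n}{M}\le3\theta\beta\rho_n\le\frac{\beta\rho_n}{1-\theta}.$$
By (12), it is contained in $B(x^{(0)},R)$. Lemmas 3 and 4 therefore apply and give
$$\|x^{(n+1)}-x^{(n)}\|\le\frac{\beta(\rho_n-\rho_{n+1})}{1-\theta},\qquad\rho_{n+1}\le\rho_n-\frac{(1-\theta)h_n}\beta=\gamma\rho_n.$$

The first inequality proves (12) for $n+1$. Summing it shows that the sequence has a limit $x^*$ with $\|x^{(n)}-x^*\|\le\beta\rho_n/(1-\theta)$. The second inequality and the continuity of $F$ give $F(x^*)=0$ and the stated estimates.

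If $D$ is a product of intervals, every pair of its points with all components distinct is admissible. For these pairs (H2) gives $\|y-x\|\le\beta\|F(y)-F(x)\|$. This inequality extends to all pairs by continuity and implies uniqueness. □

For $p=2$ and $\theta=1/2$, the ratio is $\gamma=1-1/(4\kappa^2)$. The method solves no linear system.

Condition (H2) is used for just one matrix in each sweep, so it need not be verified beforehand. Assume the other hypotheses and run the method with any $\beta\ge1/M$. Either it converges as stated, or (10) fails at some step. In the second case, that step supplies a pair whose divided difference is singular or has inverse of norm greater than $\beta$.

The method has a cost in precision. Lemma 2 asks for the values of $g_j$ with error at most $\varepsilon\eta_j/4$, and our lower bound for $\eta_j$ is only $h\zeta^j$. In the worst case this means $O(m\log(pm\kappa/\theta))$ digits relative to the current residual. We do not know whether logarithmically many digits suffice under (H2) and (H3) alone.

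## 4. Domain of parameters

We first treat the max-norm, which is the one used in the examples of [4].

**Corollary 6.** *Let $m\ge2$ and $0<\theta\le1/2$. Suppose that (H1)–(H3) hold in the max-norm, and that $D$ contains the closed max-norm ball with centre $x^{(0)}$ and radius $e^{2\theta}\beta\delta/(1-\theta)$. Apply the method with $p=\max\{2,\theta^{-1}\ln m\}$ and with $\beta$ and $M$ multiplied by $e^\theta$. Then it converges to a solution. For $0<\tau<\delta$, it reaches $\|F\|_\infty\le\tau$ in*
$$O\big(\theta^{-2}\kappa^2\log m\,\log(2\delta/\tau)\big)$$
*sweeps, each using $O(m\log(m\kappa/\theta))$ evaluations.*

**Proof.** For this $p$ we have $\|v\|_\infty\le\|v\|_p\le e^\theta\|v\|_\infty$. Hence (H1)–(H3) hold in $\ell_p$ with constants $e^\theta\delta$, $e^\theta\beta$ and $e^\theta M$. An $\ell_p$ ball lies in the max-norm ball with the same centre and radius, so Theorem 5 applies. □

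The domain of parameters in [4] is a region of the $(\beta,K\delta)$-plane that shrinks as $L$ grows. Under (H2), neither $L$ nor $K$ restricts the domain of the present method.

**Corollary 7.** *Let $2\le p\le\infty$. Suppose that (H1), (H2) and (2) hold in $D=B(x^{(0)},R)$, with arbitrary $L,K\ge0$. Let $A_0$ be any divided difference of $F$ in $D$. If*
$$R>\beta\delta,\tag{13}$$
*then the method converges to a solution for all sufficiently small $\theta$, with $M=\|A_0\|+L+4KR$.*

*If instead these conditions hold in $D=\mathbb R^m$ with $K=0$, the method applied to $A_0^{-1}F$ converges from every starting point, and one may take $\kappa=(1+\beta L)^2$.*

**Proof.** In the first case, (2) gives (H3) with the stated $M$. By (13), the closed ball required in Theorem 5 or Corollary 6 lies in $D$ for small $\theta$.

In the second case, every divided difference $A$ of $F$ satisfies $\|A-A_0\|\le L$. Thus both $\|A_0^{-1}A\|$ and $\|A^{-1}A_0\|$ are at most $1+\beta L$. The matrices $A_0^{-1}A$ are the divided differences of $A_0^{-1}F$. □

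Two elementary examples show what cannot be improved. The second uses a standard adversary argument for linear equations.

**Proposition 8.**

*(a) If $R\le\beta\delta$, there is an affine map that satisfies (H1), (H2) and (2) and has no zero in $B(x^{(0)},R)$.*

*(b) Let $p=2$ and $x^{(0)}=0$. For every deterministic method that uses only values of $F$, there is an affine map with $\beta=M=\delta=1$ whose residual is at least $1$ at the first $m-1$ points evaluated.*

**Proof.** For (a), take $F(x)=(x-x^*)/\beta$ with $\|x^*-x^{(0)}\|=\beta\delta$.

For (b), answer each request $x$ with $Qx-e_1$. Here $Q$ is a linear isometry into $e_1^\perp$, defined on the span of the points requested so far and extended whenever that span grows. This is possible for $m-1$ requests. Afterwards extend $Q$ to an orthogonal matrix. The map $F(x)=Qx-e_1$ agrees with all the answers, and each answer has norm at least $1$. □

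Thus (13) describes the exact domain of parameters for this class of systems, whatever method is used. For fixed $\kappa$ and $\theta$ in the Euclidean norm, the number of evaluations that the method uses to halve the residual is optimal among deterministic methods up to a factor $O(\log m)$.

## 5. A differentiable case

An invertible derivative controls divided differences only at nearby nodes. The method also works under this weaker information.

**Corollary 9.** *Assume the hypotheses of Theorem 5, but require (H2) and (H3) only for admissible pairs with $\|y-x\|<\varrho$. Replace $h_n$ by $\min\{h_n,\varrho/(6\kappa)\}$. Then the sequence converges to a solution in the same ball. All but at most $6\kappa R/\varrho$ sweeps multiply the residual by a factor of at most $\gamma$.*

**Proof.** The ball in Lemma 3 has diameter at most $\varrho$, so (H2) and (H3) hold in it. The proof of (12) is unchanged. By (10), a sweep of length $\varrho/(6\kappa)$ lowers the residual by at least $(1-\theta)\varrho/(6\kappa\beta)$. There are at most $6\kappa R/\varrho$ such sweeps. The remaining sweeps, and the passage to the limit, are as in Theorem 5. □

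In particular, suppose that $F$ is continuously differentiable near the closed ball, with $\|F'\|<M$ and $\|(F')^{-1}\|<\beta$ on it. By uniform continuity of $F'$, Corollary 9 applies on a slightly larger ball for some $\varrho>0$.

The sweeps can also serve as a predictor for Steffensen's method. If a component of $F(x)$ vanishes, the matrix (1) with nodes $x$ and $\tilde x=x+F(x)$ is undefined. In that case we use any node $\tilde x$ that differs from $x$ in every component and satisfies $\|\tilde x-x\|\le\|F(x)\|$.

**Corollary 10.** *Suppose that (H1)–(H3) and (2) hold in $D=\mathbb R^m$, with $K>0$ and $\beta L<1$. Take $\theta=1/2$ and perform $n\ge0$ sweeps, where*
$$n\ge4(p-1)\kappa^2\ln\frac{2K\beta(1+\beta)\delta}{1-\beta L}.$$
*Then Steffensen's method started at $x^{(n)}$ converges to the solution. If $L=0$, the convergence is quadratic.*

**Proof.** Let $\rho=\|F(x)\|$, $A=[x,\tilde x;F]$ and $x'=x-A^{-1}F(x)$. If $[x,x';F]$ is defined, then
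$$F(x')=([x,x';F]-A)(x'-x),$$
and therefore
$$\|F(x')\|\le\beta\big(L+K(1+\beta)\rho\big)\rho.\tag{14}$$
Otherwise, perturb $x'$ and use continuity to obtain the same bound.

By Theorem 5, the residual at $x^{(n)}$ is at most $(1-\beta L)/(2K\beta(1+\beta))$. From then on, (14) multiplies it by at most $(1+\beta L)/2$ at each step. For $L=0$, (14) is a quadratic estimate. The corresponding statements for the errors follow from
$$\|x-x^*\|/\beta\le\|F(x)\|\le M\|x-x^*\|.\qquad\square$$

For given $\kappa$, the constant $K$ and the initial residual enter the number of predictor steps only through a logarithm.

## 6. Nondifferentiable cases

We begin with a system that satisfies our hypotheses and fails the usual ones. Let
$$F(x_1,x_2)=\big(x_1+\psi(x),\;x_2+\chi(x)\big),\tag{15}$$
where
$$\psi(x)=\max\{0,\min\{x_1,2x_2\}\},\qquad\chi(x)=\min\{0,\max\{2x_1,x_2\}\}.$$

**Proposition 11.** *The map (15) satisfies (H2) and (H3) in $\mathbb R^2$, in the max-norm, with $\beta=36/5$ and $M=4$. Its Clarke Jacobian at the solution $0$ contains a singular matrix.*

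**Proof.** Every divided difference has the form
$$[y,x;F]=\begin{pmatrix}1+a&b\\c&1+d\end{pmatrix},\qquad a,d\in[0,1],\quad b,c\in[0,2].$$
Suppose that $bc\ne0$. The function $\psi$ vanishes outside the open first quadrant, and $\chi$ vanishes outside the open third quadrant. Hence $y_1>0$ and $x_2<0$, and both functions vanish at $(y_1,x_2)$. With $s=\psi(y)>0$ and $t=-\chi(x)>0$, we have
$$b=\frac{s}{y_2-x_2}\le\frac{s}{s/2+t},\qquad c=\frac{t}{y_1-x_1}\le\frac{t}{s+t/2}.$$
Since $(s/2+t)(s+t/2)\ge9st/4$, it follows that $bc\le4/9$. Thus the determinant is always at least $5/9$. Both the matrix and its adjugate have norm at most $4$, which gives the constants.

In the open cones $0<2x_2<x_1$ and $x_2<2x_1<0$, the map is linear, with matrices
$$\begin{pmatrix}1&2\\0&1\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}1&0\\2&1\end{pmatrix}.$$
Their mean is singular and belongs to the Clarke Jacobian at $0$. □

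These two matrices occur as divided differences in every neighbourhood of $0$. By convexity, there is no matrix $P$ and no operator norm for which $\|I-P[y,x;F]\|<1$ holds for all pairs in such a neighbourhood. For the same reason, no map $PF$ is strongly monotone there. Nevertheless, Corollary 6 solves $F(x)=g$ for every $g$ and from every starting point.

There is also a simple sufficient condition in any dimension. Suppose that $F$ is Lipschitz on $\mathbb R^m$ and that $\partial F/\partial x_j$ belongs almost everywhere to a compact convex set $C_j$. Integration along almost every coordinate line, followed by continuity, shows that the $j$-th column of (1) belongs to $C_j$. If every matrix with columns in $C_1,\dots,C_m$ is nonsingular, compactness gives (H2) and (H3).

This applies to the discretized Hammerstein equations considered in [4], written as
$$x-g-G\big(H_1(x_1),\dots,H_m(x_m)\big)^T=0,$$
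when the slopes of each $H_j$ lie in a compact interval $I_j$ and $I-G\operatorname{diag}(\lambda_j)$ is nonsingular for all $\lambda_j\in I_j$. No further restriction on the lengths of the intervals is needed. Here a column of (1) does not depend on the other components of the nodes. The vector $b$ in the proof of Lemma 3 therefore has no effect, and one may take $\eta_j=\zeta h$ for all $j$. The required precision falls to $O(\log(pm\kappa/\theta))$ digits relative to the residual.

Finally, consider the complementarity problem
$$z\ge0,\qquad f(z)\ge0,\qquad\langle z,f(z)\rangle=0,\tag{16}$$
where $f:\mathbb R^m\to\mathbb R^m$ need not be differentiable. We use its normal map [14],
$$F(x)=f(x^+)+x-x^+,$$
where $x^+$ is the componentwise positive part of $x$. Recall that a P-matrix is a matrix whose principal minors are all positive.

**Corollary 12.** *Suppose that all componentwise divided differences of $f$ lie in a compact set $\mathcal P$ of P-matrices. Then the normal map satisfies (H2) and (H3) in $\mathbb R^m$. From every starting point, the positive parts of the iterates of Theorem 5 converge R-linearly to a solution of (16).*

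**Proof.** For an admissible pair $(x,y)$, let $\Lambda$ be the diagonal matrix with entries
$$\frac{y_j^+-x_j^+}{y_j-x_j}\in[0,1].$$
Add $\tau>0$ to those components of $y^+$ that equal the corresponding components of $x^+$. Along a sequence $\tau\to0$, the resulting divided differences of $f$ converge to some $P\in\mathcal P$. The function $f$ is continuous by Lemma 1, so a comparison of columns gives
$$[y,x;F]=P\Lambda+I-\Lambda.$$

The determinant of this matrix is a convex combination of $1$ and the principal minors of $P$, and is therefore positive. As $(P,\Lambda)$ ranges over a compact set, (H2) and (H3) follow.

If $F(x^*)=0$ and $z=(x^*)^+$, then $f(z)=z-x^*$ is nonnegative and orthogonal to $z$. Thus $z$ solves (16). Taking positive parts does not increase $\ell_p$ distances, so Theorem 5 gives the convergence. □

The set $\mathcal P$ need not be convex, and its convex hull may contain singular matrices. For example, the proof of Proposition 11 shows that $f$ may be the map (15).
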